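# A Polynomial-Time Approximation Scheme for Clique Partition with Minimum Clique Size in Euclidean Space of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in $\mathbb R^d$ and an integer $S$, we study the problem of dividing the points into clusters of at least $S$ points each, so that the sum of the Euclidean distances within clusters is minimum. We show that this problem has a deterministic polynomial-time approximation scheme for every fixed dimension $d$. The minimum size $S$ is part of the input and is never violated, and the number of clusters is unrestricted. The algorithm is a local search in which each step replaces a bounded number of clusters and adjusts all the others by a minimum cost flow. The analysis rests on a sparse family of inexpensive sets of points, called reserves, each of which can either supply missing points or take in extra ones.

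*Key words:* clique partition; minimum cluster size; min-sum clustering; approximation scheme; local search

## 1 Introduction

Let $G=(V,E)$ be a complete graph with $n$ vertices and edge weights $c_e$, and let $S\le n$ be a positive integer. The Clique Partition Problem with Minimum clique size requirement (CPPMIN) is

$$
\begin{aligned}
\min\quad & \sum_{e\in E}c_ex_e\\
\text{s.t.}\quad & \sum_{e\ni v}x_e\ge S-1\qquad \forall v\in V,\\
& x \text{ is the incidence vector of a partition of } V \text{ into cliques.}
\end{aligned}
\tag{1}
$$

Ji and Mitchell [12] studied this problem with micro-aggregation and sports team alignment in mind. They introduced pigeon and flower inequalities and used them in a branch-and-cut algorithm. Three of their four families of test problems consist of points in the plane, with scaled and rounded distances as weights. On about 100 such points their cutting planes came within roughly 4% of optimality, and branching did little to close the remaining gap. This raises the question of whether any prescribed accuracy can be guaranteed in polynomial time on geometric data. We show that it can.

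**Theorem 1** *Fix $d\ge1$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm which, given $n$ points of $\mathbb Q^d$ and a positive integer $S\le n$, finds a partition into clusters of at least $S$ points whose total within-cluster Euclidean distance is at most $1+\varepsilon$ times the minimum.*

The degree of the polynomial depends on $d$ and $\varepsilon$, and not on $S$. It is very large, so the result is a theoretical one.

To our knowledge, the best earlier polynomial-time guarantee for unrestricted $S$ is a constant factor, even in the plane. It comes from lower-bounded facility location, for which Svitkina [17] gave the first constant factor and Ahmadian and Swamy [1] obtained 82.6. These results transfer to metric CPPMIN because a cluster with between $S$ and $2S-1$ points costs between $S/2$ and $2S$ times as much as its cheapest spanning star.

More is known when the number of clusters is fixed. For the sum of pairwise distances, Guttmann-Beck and Hassin [8] gave a 2-approximation with prescribed sizes, and Fernandez de la Vega, Karpinski, Kenyon and Rabani [6] gave an approximation scheme without size constraints. Bandyapadhyay, Fomin and Simonov [2] gave schemes for Euclidean lower-bounded $k$-median and $k$-means, in time exponential in $k$. In CPPMIN the number of clusters is of order $n/S$.

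For an unbounded number of clusters in fixed dimension, Naderi, Rezapour and Salavatipour [14] gave a quasi-polynomial scheme for min-sum $k$-clustering, which has no size constraints. Cohen-Addad [4] gave a quasi-polynomial scheme for capacitated $k$-median, and a polynomial one in the plane. Neither problem includes CPPMIN.

Two features make CPPMIN difficult when $S$ is large. First, a shortage of a few points can be passed along an arbitrarily long sequence of clusters of size $S$, none of which can be dissolved cheaply. Second, the cost of a point grows with the size of its cluster. The usual way of enforcing a lower bound, merging two clusters, may therefore double the cost of their outlying points.

We use several known ideas. The treatment of min-sum clustering through squared Hilbert distances appears in Schulman [16], and the approximation of a mean by a small sample is due to Inaba, Katoh and Imai [11]. Decomposing the difference of two assignments into paths is standard in capacitated facility location [13]. Approximation schemes by local search for clustering without size constraints are due to Friggstad, Rezapour and Salavatipour [7] and to Cohen-Addad, Klein and Mathieu [5]. We also use shifting [10] and shifted quadtree orders [3]. Our contribution lies in the reserves, and in the way they cut the difference of two partitions into bounded moves.

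Section 2 gives the algorithm and reduces Theorem 1 to a statement about two partitions. Sections 3 and 4 prove that statement.

### 1.1 Notations and Definitions

The points of $V$ are labelled and may coincide. For $C\subseteq V$ let $c(C)=\sum_{\{u,v\}\subseteq C}|u-v|$. A partition is **regular** if every cluster has between $S$ and $2S-1$ points. Any set of at least $S$ points has a regular partition, so some optimal solution is regular. We assume $S\ge2$ and $n\ge2S$, since the other cases are trivial.

We fix $0<\varepsilon\le1/4$ and put

$$t=\lceil1/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{100t^2}.$$

Let $Z=(\mathbb R^d)^t$, with the norm $\|z\|=\max_i|z_i|$. We identify $u\in\mathbb R^d$ with $(u,\dots,u)\in Z$. Constants in $O(\cdot)$ depend only on $d$ and $\varepsilon$.

We need two published results and two elementary facts.

**Theorem 2** ([15]) *There is a map $\psi$ from $\mathbb R^d$ to a Hilbert space with $|\psi(u)-\psi(v)|^2=|u-v|$ for all $u,v$.*

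**Theorem 3** ([9]) *Suppose that the vertices of a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, are partitioned into sets of size at least $2\Delta$. Then some independent set contains one vertex from each of these sets.*

**Lemma 4**

*(i) In a finite set of distinct points of $Z$, let each point choose a nearest other point. Then each point is chosen $O(1)$ times.*

*(ii) There are $O(1)$ systems of nested dyadic cubes in $Z$ such that every ball of radius $r>0$ lies in a cube of diameter $O(r)$ from one of the systems.*

**PROOF.** (i) Suppose that $x$ and $y$ both choose the origin and $\|x\|\le\|y\|$. Then $\|x-y\|\ge\|y\|$, so the point $y\|x\|/\|y\|$ is at distance at least $\|x\|$ from $x$. Thus the unit vectors in the directions of the choosing points are at mutual distance at least 1, and there are $O(1)$ of them.

(ii) For $\alpha\in\{0,1/3\}$, the subsets $2^i(\mathbb Z+(-1)^i\alpha)$ of the line are nested as $i$ varies. An interval shorter than $2^i/3$ avoids one of the two subsets of level $i$. Take $6r<2^i\le12r$ and choose $\alpha$ separately in each coordinate. ∎

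## 2 The Local Search Algorithm

### 2.1 Prototypes

For $u\in\mathbb R^d$ and $z\in Z$ define

$$D(u,z)=\frac1t\sum_i|u-z_i|-\frac1{t^2}\sum_{i<j}|z_i-z_j|.$$

**Lemma 5** *For all $u,z,z'$,*

$$\frac{\|u-z\|}{t^2}\le D(u,z)\le\|u-z\|,\qquad |D(u,z)-D(u,z')|\le2\|z-z'\|. \tag{2}$$

*For every nonempty $C\subseteq V$,*

$$c(C)\le\min_{z\in V^t}|C|\sum_{u\in C}D(u,z)\le(1+\varepsilon)c(C). \tag{3}$$

**PROOF.** The triangle inequality gives $\sum_{i<j}|z_i-z_j|\le(t-1)\sum_i|u-z_i|$, which proves the lower bound in (2). The upper bound is immediate. Each of the two terms of $D$ changes by at most $\|z-z'\|$ when $z$ is replaced by $z'$.

Let $\bar z$ be the mean of the $\psi(z_i)$, and let $\bar C$ be the mean of the $\psi(u)$, $u\in C$. Expanding squares gives $D(u,z)=|\psi(u)-\bar z|^2$ and

$$|C|\sum_{u\in C}D(u,z)=c(C)+|C|^2|\bar z-\bar C|^2.$$

If the $z_i$ are independent uniform points of $C$, the last term has expectation $c(C)/t$. This proves (3). ∎

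A cluster $C$ is **marked** if it is given a **prototype** $z_C\in V^t$. For marked clusters and partitions we write

$$a_C(u)=|C|\,D(u,z_C),\qquad \varphi(C)=\sum_{u\in C}a_C(u),\qquad \Phi(\mathcal P)=\sum_{C\in\mathcal P}\varphi(C).$$

A marked partition is **reduced** if it is regular and each prototype attains the minimum in (3).

### 2.2 Moves

**Definition 6** *Let $\mathcal P$ be reduced. A **$K$-move** from $\mathcal P$ is a partition of $V$ obtained as follows. At most $K$ clusters of $\mathcal P$ are discarded. Every other cluster $C$ is **kept**, which means that it is replaced by a set $C'$ with $S\le|C'|\le(1+\eta)|C|$. The remaining points form at most $K$ **new** marked clusters, each with between $S$ and $2S-1$ points. The **value** of the move is*

$$\sum_{B\text{ new}}\varphi(B)+\sum_{C\text{ kept}}\left(\sum_{u\in C'}a_C(u)+\eta\sum_{u\in C'\setminus C}a_C(u)+(|C'|-|C|)^+\,\frac{\varphi(C)}{|C|}\right).$$

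A move may exchange any number of points among the kept clusters.

**Lemma 7** *For fixed $K$, a $K$-move of minimum value can be found in polynomial time. From a move of value $F$ one obtains, in polynomial time, a reduced partition with $\Phi\le F$.*

**PROOF.** Enumerate the discarded clusters, and the prototypes and sizes of the new ones. What remains is to assign the points to clusters with bounded loads, linear assignment costs and convex piecewise linear load costs. This is a minimum cost flow problem with integer bounds.

Give $C'$ the prototype $z_C$, and put $\gamma=(|C'|-|C|)^+/|C|\le\eta$. Then

$$\varphi(C')\le(1+\gamma)\sum_{u\in C'}a_C(u)\le\sum_{u\in C'}a_C(u)+\gamma\varphi(C)+\eta\sum_{u\in C'\setminus C}a_C(u).$$

Splitting the clusters of size at least $2S$, and then choosing the best prototypes, does not increase $\Phi$. ∎

> **Algorithm 1** Local Search for CPPMIN
>
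> **Input:** the points $V$ and the minimum size $S$.
>
> **Output:** a regular partition $\mathcal P$.
>
> **Steps:**
> 1. Let $\mathcal P$ be any reduced partition.
> 2. If $\mathcal P$ has cost zero, stop.
> 3. Find a $K$-move of minimum value $F$, where $K$ is given by Theorem 8.
> 4. If $F\ge(1-\varepsilon/(3n))\Phi(\mathcal P)$, stop.
> 5. Replace $\mathcal P$ by the reduced partition of Lemma 7 and go to Step 2.

**Theorem 8** *There is a constant $K=K(d,\varepsilon)$ with the following property. For any two reduced partitions $\mathcal P$ and $\mathcal Q$ of $V$, there is a list of at most $3n$ $K$-moves from $\mathcal P$ whose values $F_1,F_2,\dots$ satisfy*

$$\sum_i\bigl(F_i-\Phi(\mathcal P)\bigr)\le\Phi(\mathcal Q)-\Phi(\mathcal P)+\varepsilon\bigl(\Phi(\mathcal P)+\Phi(\mathcal Q)\bigr). \tag{4}$$

**PROOF of Theorem 1.** Let $\mathcal Q$ be an optimal regular partition with its best prototypes. If the algorithm stops in Step 4, the left side of (4) is at least $-\varepsilon\Phi(\mathcal P)$. By (3), the output then costs at most

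$$\Phi(\mathcal P)\le\frac{1+\varepsilon}{1-2\varepsilon}\,\Phi(\mathcal Q)\le\frac{(1+\varepsilon)^2}{1-2\varepsilon}\,\mathrm{OPT}.$$

Rescaling $\varepsilon$ gives the stated ratio.

Initially $\Phi$ is at most $n^2$ times the diameter of $V$. While the cost is positive, $\Phi$ is at least the smallest nonzero distance $\delta_0$. Each iteration multiplies $\Phi$ by at most $1-\varepsilon/(3n)$, so the number of iterations is polynomial in the input length.

The distances need not be computed exactly. An error $\omega$ in each distance changes the values, the optimality of the prototypes (used only in Lemma 10), and hence the inequalities above, by at most $n^{O(1)}\omega$. Polynomially many bits make this negligible compared with $\varepsilon\delta_0/n$. ∎

## 3 Comparing Two Partitions

Fix $\mathcal P$ and $\mathcal Q$ as in Theorem 8, and put $M=\Phi(\mathcal P)+\Phi(\mathcal Q)$. A cluster of $\mathcal P$ and a cluster of $\mathcal Q$ count as different objects even if they are equal as sets. Distances between clusters are the distances between their prototypes.

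We may assume that all these prototypes are distinct. Otherwise perturb them slightly in $Z$. Their optimality is used only in Lemma 10, where the perturbation causes an error that tends to zero. Our moves use only prototypes of clusters of $\mathcal P$ and $\mathcal Q$, so there are finitely many possible lists of moves, and (4) passes to the limit.

For $u\in V$, let $\lambda(u)$ be the distance between the clusters of $\mathcal P$ and of $\mathcal Q$ that contain $u$. By (2),

$$S\sum_u\lambda(u)\le t^2M. \tag{5}$$

### 3.1 Twins and Nodes

Clusters $T\in\mathcal P$ and $T^*\in\mathcal Q$ are **twins** if $|T\triangle T^*|\le\eta S$. A cluster has at most one twin. Twins share at least $S/2$ points, so (5) gives

$$\sum_{\text{twins}}S^2\|z_T-z_{T^*}\|\le2t^2M. \tag{6}$$

For $C\in\mathcal P$, let $\nu(C)$ be a nearest other cluster of $\mathcal P$, and let $\rho(C)$ be its distance from $C$. **Attach** each $B\in\mathcal Q$ to a nearest cluster of $\mathcal P$. If $B$ is attached to $C$, then

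$$\|z_C-z_{C'}\|\le2\|z_B-z_{C'}\|\qquad\text{for all }C'\in\mathcal P. \tag{7}$$

**Lemma 9** *There are a family $\mathcal T\subseteq\mathcal P$, and a map $\beta$ from the twinless clusters of $\mathcal Q$ to $\mathcal P$, with the following properties.*

*(i) $\sum_{C\in\mathcal T}S^2\rho(C)=O(M)$.*

*(ii) Every twinless $C\in\mathcal P\setminus\mathcal T$ has $|C|\ge(2-\eta)S$, and two twinless clusters are attached to it.*

*(iii) The map $\beta$ is at most two-to-one, each $\beta(B)$ is twinless or belongs to $\mathcal T$, and $\sum_BS^2\|z_B-z_{\beta(B)}\|=O(M)$.*

**PROOF.** Let $A(C)$ be the union of the clusters attached to $C$. By (7), every $u\in C\triangle A(C)$ has $\lambda(u)\ge\rho(C)/2$. Each point belongs to at most two of these symmetric differences. Put into $\mathcal T$ every $C$ with $|C\triangle A(C)|>\eta S$. By (5), these clusters contribute at most $4t^2M/\eta$ to the sum in (i).

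Let $C$ be any other twinless cluster of $\mathcal P$. Then $A(C)$ is neither empty nor a single cluster, so $|C|\ge(2-\eta)S$. A cluster attached to $C$ has all but at most $\eta S$ of its points in $C$, so it is twinless. This proves (ii).

Assign each twinless $B\in\mathcal Q$ fractionally to the clusters $C\in\mathcal P$, with weights $|B\cap C|/|B|$. Each $C$ receives weight less than 2, and the total weighted distance is at most $\sum_u\lambda(u)/S$. Integrality of the transportation polytope gives a map $\beta$ that is at most two-to-one and has no greater total distance.

If $T=\beta(B)$ has a twin, add $T$ to $\mathcal T$. In this case $|B\cap T|\le\eta S$. Each of the at least $S/2$ points $u\in B\setminus T$ gives $\rho(T)\le\|z_T-z_B\|+\lambda(u)$. Averaging over these points and summing over $B$ shows that (i) still holds. ∎

We call the clusters of $\mathcal T$ **tight**, and those described in (ii) **large**. The **nodes** are the following clusters:

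- all twinless clusters of $\mathcal P$ and $\mathcal Q$;
- the clusters $C$ and $\nu(C)$ for each tight $C$, together with their twins.

We speak of $\mathcal P$-nodes and $\mathcal Q$-nodes. Each remaining pair of twins $(T,T^*)$ is a **relay**, and its prototype is $z_T$.

Every node is given a **base**, which is a tight or large cluster. A tight or large cluster is its own base. Any other $\mathcal P$-node equals $\nu(C)$ for some tight $C$, and we take one such $C$ as its base. A twinless $\mathcal Q$-node $B$ has base $\beta(B)$. Any other $\mathcal Q$-node has the base of its twin. No cluster is the base of more than six nodes. By (6) and Lemma 9,

$$\sum_{v\text{ node}}S^2\|z_v-z_{\mathrm{base}(v)}\|=O(M). \tag{8}$$

### 3.2 Chains

The **current cost** of a point $u\in C\in\mathcal P$ is $a(u)=a_C(u)$. Its **target cost** is

$$b(u)=\begin{cases}a_B(u)&\text{if }u\in B\text{ for a }\mathcal Q\text{-node }B,\\ a_T(u)&\text{if }u\in T^*\cap T\text{ for a relay }(T,T^*),\\ (1+\eta)a_T(u)+\varphi(T)/|T|&\text{if }u\in T^*\setminus T\text{ for a relay }(T,T^*).\end{cases}$$

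Form a directed multigraph on the nodes and relays. Each point gives an arc from its cluster in $\mathcal P$ to its cluster in $\mathcal Q$, except that we omit the points common to the two clusters of a relay. At each relay, pair as many entering arcs as possible with leaving arcs. This divides the arcs into trails, which we call **chains**.

A chain is either closed or has two **ends**. In the latter case it starts at a $\mathcal P$-node or a relay, passes only through relays, and finishes at a $\mathcal Q$-node or a relay. A node $v$ is an end of exactly $|v|$ chains.

To **apply** a chain is to move each of its points to the head of its arc. Whichever chains are applied, the size of a relay stays between $|T|$ and $|T^*|$. For a chain $\theta$ put

$$\Delta(\theta)=\sum_{u\in\theta}\bigl(b(u)-a(u)\bigr),\qquad m(\theta)=\sum_{u\in\theta}\bigl(b(u)+a(u)\bigr).$$

If $\theta$ has ends, let $\ell(\theta)$ be the distance between them.

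**Lemma 10**

*(i) $\sum_\theta\Delta(\theta)\le\Phi(\mathcal Q)-\Phi(\mathcal P)+\varepsilon M/5$, and $\sum_\theta m(\theta)\le2M$.*

*(ii) If $u$ is the first point of $\theta$ and $v$ is either end, then $S\ell(\theta)$ and $S\|u-z_v\|$ are both at most $t^2m(\theta)$.*

**PROOF.** (i) Consider a relay. Since $z_T$ is optimal for $T$, the sum of $D(u,z_T)-D(u,z_{T^*})$ over $u\in T$ is at most zero. By (2), its sum over $T^*$ is at most $2\eta S\|z_T-z_{T^*}\|$. Also $|T|\le(1+\eta)|T^*|$. Hence

$$\sum_{u\in T^*}a_T(u)\le(1+\eta)\varphi(T^*)+4\eta S^2\|z_T-z_{T^*}\|.$$

Using (6), we get

$$\sum_ub(u)\le(1+\eta)\bigl((1+\eta)\Phi(\mathcal Q)+8\eta t^2M\bigr)+\eta\Phi(\mathcal P)\le\Phi(\mathcal Q)+20\eta t^2M.$$

The omitted points have $a(u)=b(u)$, and $20\eta t^2=\varepsilon/5$. Both claims follow.

(ii) By (2), the distances from a point $u'$ to the prototypes at the two ends of its arc add up to at most $t^2(a(u')+b(u'))/S$. Sum this along the chain. ∎

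### 3.3 Reserves

A **reserve** is a set $R\subseteq V$ with the following properties.

- $2S\le|R|<4S$.
- Every $u\in R$ is the first point of a chain $\theta_u$ that has a node as an end.
- $R$ meets one or two $\mathcal P$-nodes. Each of them is contained in $R$ or has at least $S$ points outside $R$.

Two reserves **conflict** if they intersect or meet a common $\mathcal P$-node. The **price** of $R$ at $z\in Z$ is

$$f(R,z)=\sum_{u\in R}\bigl(S\|u-z\|+m(\theta_u)\bigr).$$

Moving $z$ through a distance $r$ changes the price by at most $4S^2r$.

**Lemma 11** *One can declare some nodes **eligible**, give each eligible node $w$ a reserve $R_w$ of price $f(w)=f(R_w,z_w)$, and assign to each node $v$ an eligible node $v'$, so that the following hold.*

*(i) $\sum_vf(v')=O(M)$.*

*(ii) For each node $v$, only $O(1)$ nodes $w$ have $R_{w'}$ in conflict with $R_{v'}$.*

*(iii) In any set $H$ of nodes, all but at most six members $v$ satisfy $\|z_v-z_{v'}\|\le3\operatorname{diam}H$.*

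**PROOF.** We first treat the bases.

(a) For tight $C$, take the reserve $C\cup\nu(C)$. Each of its points satisfies $S\|u-z_C\|\le t^2a(u)+S\rho(C)$.

(b) For large $C$, put $x=2S-|C|\le\eta S$. At least $2S$ chains finish at the $\mathcal Q$-nodes attached to $C$. We can therefore select $x$ of them that do not start at $C$. Different large clusters select different chains.

Begin with the points of $C$. For each selected chain $\theta$ that starts at a relay, add its first point $u$. By (7) and Lemma 10, $S\|u-z_C\|\le3t^2m(\theta)$.

Suppose that $x'>0$ selected chains start at $\mathcal P$-nodes. Let $\mu(C)$ be a nearest other $\mathcal P$-node to $C$, and let $\delta(C)$ be its distance from $C$. By (7), each of these $x'$ chains has $S\delta(C)\le2t^2m(\theta)$. There are two cases.

- If $\mu(C)$ is large, add any $x'$ of its points. It retains at least $(2-2\eta)S\ge S$ points, and each added point satisfies $S\|u-z_C\|\le t^2a(u)+S\delta(C)$.
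- If $\mu(C)$ is not large, call $C$ **exceptional** and construct no reserve for it. In this case the base of $\mu(C)$ is tight.

By Lemma 4(i), the maps $\nu$ and $\mu$ are $O(1)$-to-one. Thus each $\mathcal P$-node meets $O(1)$ of the constructed reserves. The points taken from relays by different bases are distinct. The bounds above, with Lemmas 9(i) and 10(i), show that the prices of these reserves at their own bases add up to $O(M)$.

(c) Now let $v$ be a node with base $C$.

- If $C$ is not exceptional, then $v$ is eligible and takes the reserve of $C$.
- If $C$ is exceptional and $\|z_v-z_C\|\ge\delta(C)/4$, then $v$ is eligible and takes the reserve of the eligible node $\mu(C)$. Here $\|z_v-z_{\mu(C)}\|\le5\|z_v-z_C\|$.
- Otherwise $v$ is not eligible, and we put $v'=\mu(C)$.

For eligible $v$ put $v'=v$. Each constructed reserve serves $O(1)$ nodes, which proves (ii). Together with (8), this also proves (i).

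(d) If the ineligible members of $H$ all have the same base, there are at most six of them. Otherwise let $v\in H$ be ineligible with base $C$, and choose an ineligible $w\in H$ with base $C'\ne C$. Both $\delta(C)$ and $\delta(C')$ are at most $\|z_C-z_{C'}\|$. Hence

$$\operatorname{diam}H\ge\|z_v-z_w\|\ge\tfrac12\|z_C-z_{C'}\|\ge\tfrac12\delta(C).$$

Since $\|z_v-z_{v'}\|\le\frac54\delta(C)$, we obtain (iii). ∎

### 3.4 Depots

We now introduce a large number $\Lambda$ and a large even integer $J$. They will be chosen at the end, in this order, as functions of $d$ and $\varepsilon$. Constants in $O_\Lambda(\cdot)$ may depend on $\Lambda$ as well as on $d$ and $\varepsilon$, but not on $J$.

If there are fewer than $2J$ nodes, apply all chains and replace the $\mathcal P$-nodes by the $\mathcal Q$-nodes. This is a single $2J$-move, and it satisfies (4) by Lemma 10. So we assume that there are at least $2J$ nodes.

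For a node $v$, let $\sigma(v)>0$ be the radius of the smallest closed ball about $z_v$ that contains at least $2J$ nodes. Clearly

$$|\sigma(v)-\sigma(w)|\le\|z_v-z_w\|. \tag{9}$$

**Lemma 12** *If $J$ is large enough, there are a set $\Gamma$ of eligible nodes, called **depots**, and a map $g$ from the nodes to $\Gamma$, such that*

*(i) the reserves of different depots do not conflict;*

*(ii) $\sum_{\gamma\in\Gamma}f(\gamma)=O(M/J)$;*

*(iii) $\|z_v-z_{g(v)}\|=O(\sigma(v))$, and each depot is the image of at most $3J$ nodes.*

**PROOF.** For each system of Lemma 4(ii), order the nodes so that those in any one cube are consecutive. Cut each order into **blocks** of $J$ consecutive nodes, ignoring an incomplete last block. Each node lies in $O(1)$ blocks.

From each block $H$ remove the at most six exceptions of Lemma 11(iii). Of the rest, retain the $J/2$ nodes $v$ with the smallest $f(v')$. For $J\ge24$, each retained node satisfies

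$$f(v')\le\frac4J\sum_{w\in H}f(w').$$

Form a graph on the pairs $(H,v)$ with $v$ retained in $H$. Join two pairs when their reserves $R_{v'}$ conflict. The degrees are $O(1)$ by Lemma 11(ii). For large $J$, Theorem 3 selects one pair from each block with no conflicts. The corresponding nodes $v'$ are the depots. This gives (i), and Lemma 11(i) gives (ii).

The ball of radius $\sigma(v)$ about $v$ lies in a cube of diameter $O(\sigma(v))$ from one of the systems. The nodes of this cube form an interval of length at least $2J$ containing $v$. This interval contains a whole block that either contains $v$ or is adjacent to the possibly incomplete block of $v$. Let $g(v)$ be the depot selected for that block. Then (iii) holds. ∎

A chain is **frozen** if its first point lies in the reserve of a depot. A $\mathcal P$-node is **pinned** if it is contained in such a reserve. All chains starting at a pinned node are frozen. The definition of the price gives

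$$\sum_{\theta\text{ frozen}}m(\theta)=O(M/J). \tag{10}$$

## 4 Constructing the Moves

### 4.1 Drafts and How to Repair Them

A **draft** is a triple $(X,\Theta,U)$. Here $X$ is a set of unpinned nodes, $\Theta$ is a set of unfrozen chains, and $U$ is a set of depots. The intention is to apply the chains of $\Theta$, close the $\mathcal P$-nodes of $X$, and open the $\mathcal Q$-nodes of $X$.

A **defect** of the draft is a pair $(\theta,v)$, where the node $v$ is an end of $\theta$ and exactly one of the statements $\theta\in\Theta$ and $v\in X$ holds. We require $U\ne\emptyset$ if there are defects. Let $\tau(v)$ be the distance from $v$ to the nearest depot of $U$, and put $f(U)=\sum_{\gamma\in U}f(\gamma)$.

**Lemma 13** *A draft with $h$ defects yields an $O(|X|+|U|+h/S)$-move of value at most*

$$\Phi(\mathcal P)+\sum_{\theta\in\Theta}\Delta(\theta)+2f(U)+\sum_{(\theta,v)\text{ defect}}\left(8S\tau(v)+3\eta\,m(\theta)+3\eta\,\frac{\varphi(v)}S\right).$$

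**PROOF.** We construct the move in (a) and (b), estimate its value in (c), and count its clusters in (d).

(a) Apply the chains of $\Theta$. Charge each moved point $b(u)$ and each other point $a(u)$. These charges add up to $\Phi(\mathcal P)+\sum_\Theta\Delta(\theta)$. Then set aside the reserves of the depots in $U$, and discard the $\mathcal P$-nodes contained in them.

A reserve takes from a relay only points of unpaired leaving arcs. So every relay still has a size between $|T|$ and $|T^*|$. The relays become kept clusters, and the charges of their points cover their terms in the value of the move.

The $\mathcal Q$-nodes in $X$, and the undiscarded $\mathcal P$-nodes outside $X$, are **open**. A point now placed at a node that is not open is **loose**. Each loose point comes from a defect.

An open node $v$ holds a subset of its own points. Let $y_v$ be the number of points it needs to reach size $S$, with $y_v=0$ if it has enough. By Lemma 12(i), setting aside the reserves alone would leave $v$ with at least $S$ points. So $y_v$ is at most the number of defects at $v$.

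(b) Assign each node to a nearest depot of $U$, and treat each $\gamma\in U$ separately. Let $Y$ be the sum of $y_v$ over the open nodes assigned to $\gamma$. Among those with $y_v>0$, dissolve the $\lfloor Y/S\rfloor$ nodes with the smallest values of

$$\kappa(v)=4S^2\tau(v)+3\eta\varphi(v).$$

Their points become loose. Since $y_v/S\le1$, there are enough such nodes, and

$$\sum_{v\text{ dissolved}}\kappa(v)\le\sum_v\frac{y_v}S\,\kappa(v). \tag{11}$$

The number of points still needed, minus the number of loose points, is now at most $Y-S\lfloor Y/S\rfloor<S$.

Fill the remaining deficient nodes to size exactly $S$, using loose points first and then points of $R_\gamma$. If loose points are left, group them into new clusters of size exactly $S$ with prototype $z_\gamma$, and complete the last one from $R_\gamma$. In either case fewer than $S$ points of $R_\gamma$ are used. The rest of $R_\gamma$ has more than $S$ points. We divide it into at most three new clusters of regular size, with prototype $z_\gamma$.

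The surviving open $\mathcal Q$-nodes become new clusters. So does each refilled $\mathcal P$-node $C$ with $|C|>(1+\eta)S$. The other surviving open $\mathcal P$-nodes are kept. All of them retain their prototypes.

(c) No node has grown beyond its original size. Therefore a point that stays at its node in (b) costs no more than its charge.

A point $u$ used for filling, or placed in a new cluster of size $S$, costs at most $(1+\eta)^2SD(u,z)\le(1+3\eta)SD(u,z)$, where $z$ is the prototype of its new cluster. Suppose that $u$ was loose at $w$, with charge $\alpha(u)\ge SD(u,z_w)$, and is placed at the node $v$. Since $v$ and $w$ are assigned to the same depot, (2) bounds its cost by

$$(1+3\eta)\alpha(u)+4S\tau(w)+4S\tau(v).$$

Similarly, a point of $R_\gamma$ placed at $v$ costs at most $2S\|u-z_\gamma\|+2S\tau(v)$. If the destination is one of the new clusters with prototype $z_\gamma$, both bounds hold without the term in $\tau(v)$.

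The excess over the charges thus has four parts.

- The terms $2S\|u-z_\gamma\|$ add up to at most $2f(U)$.
- The destination terms add up to at most $4S\sum_vy_v\tau(v)$.
- A point made loose by the defect $(\theta,w)$ adds at most $3\eta\,m(\theta)+4S\tau(w)$.
- The points of a dissolved node $w$ add at most $\kappa(w)$ in total.

Inequality (11) and the bound on $y_v$ now give the stated value.

(d) At most $h/S$ nodes are dissolved, and at most $2h$ points are ever loose. A refilled $\mathcal P$-node with $|C|>(1+\eta)S$ either meets a reserve that was set aside or has more than $\eta S$ defects. Thus the numbers of discarded and of new clusters are $O(|X|+|U|+h/S)$. ∎

Loose points always end up in clusters of size exactly $S$, and only reserve points may be moved into larger ones. This is how the repair avoids doubling the cost of outlying points.

### 4.2 How to Choose the Drafts

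We use two independent random constructions.

**Pieces.** Choose $\xi$ uniformly in $[0,1)$ and put $s_j=e^{\Lambda(j+\xi)}$ for $j\in\mathbb Z$. Band $j$ consists of the nodes with $s_{j-1}<\sigma(v)\le s_j$. Divide band $j$ by a uniformly shifted grid of side $\Lambda s_j$. The nonempty parts are the **pieces**, and $s_j$ is their **scale**.

**Lemma 14** *Every piece has $O_\Lambda(J)$ nodes. If $\sigma(v)\le\sigma(w)$, then $v$ and $w$ lie in different pieces with probability $O\bigl(\|z_v-z_w\|/(\Lambda\sigma(v))\bigr)$.*

**PROOF.** A cube of side $\Lambda s_j$ is covered by $O_\Lambda(1)$ sets of diameter at most $s_{j-1}$. Such a set contains fewer than $2J$ nodes if it contains a node of band $j$.

The two nodes lie in different bands with probability at most $\Lambda^{-1}\ln(\sigma(w)/\sigma(v))$. By (9), this is at most $\|z_v-z_w\|/(\Lambda\sigma(v))$. If both lie in band $j$, the grid separates them with probability $O(\|z_v-z_w\|/(\Lambda s_j))$, and $s_j\ge\sigma(v)$. ∎

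**Rounded depots.** Order the depots by price, breaking ties once and for all. For every $i\in\mathbb Z$ take a uniformly shifted grid of side $2^i$, and call its cells $i$-cubes. Let $g_i(v)$ be the cheapest depot in the $i$-cube containing $g(v)$. Then

$$f(g_i(v))\le f(g(v)),\qquad \|z_v-z_{g_i(v)}\|=O(\sigma(v)+2^i). \tag{12}$$

We next classify the unfrozen chains. A chain with exactly one node as an end is **owned** by that node. Now consider a chain whose ends are nodes $v$ and $w$, named so that $\sigma(v)\le\sigma(w)$. If $\ell(\theta)\le\Lambda\sigma(w)$, the chain is **short** and is owned by $w$. Otherwise it is **long** and has no owner.

There are three kinds of drafts.

**(A)** One draft applies all chains that have no node as an end. It has $X=U=\emptyset$ and no defects.

**(B)** For a long chain from $v$ to $w$, put $i=\lfloor\log_2(\ell(\theta)/\Lambda)\rfloor$. Long chains with the same triple $(i,g_i(v),g_i(w))$ form a **bundle**. Divide each bundle into **full** groups of exactly $JS$ chains and at most one smaller group. Each group is the set $\Theta$ of a draft with $X=\emptyset$ and $U=\{g_i(v),g_i(w)\}$.

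By (12), each end of a chain in the group is within $O(\ell(\theta)/\Lambda)$ of its depot. For large $\Lambda$ the two depots are therefore distinct. They are at distance $O(\Lambda2^i)$.

**(C)** Let $W$ be a piece of scale $s$. Let $X$ consist of its unpinned nodes, and let $\Theta$ consist of the chains owned by its nodes. Put $i=\lfloor\log_2(e^{-\Lambda}s/\Lambda)\rfloor$, and let $N(W)\supseteq W$ be the set of nodes $v$ within distance $\Lambda s$ of $W$ that have $\sigma(v)\le s$.

Call $W$ **simple** if the depots $g(v)$, $v\in N(W)$, all lie in one $i$-cube. In that case fix a node $v_W\in W$ and put $U_0=\{g(v_W)\}$. Otherwise put $U_0=\{g_i(v):v\in N(W)\}$. In both cases $|U_0|=O_\Lambda(1)$.

Let $U_1$ be the set of depots $\gamma$ such that $\|z_\gamma-z_v\|<\sigma(v)/2$ for some $v\in W$. The draft of $W$ has $U=U_0\cup U_1$. By the choice of $i$,

$$\tau(v)=O\bigl(\sigma(v)+\sigma(w)/\Lambda\bigr)\qquad\text{for all }v\in N(W),\ w\in W. \tag{13}$$

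Finally, merge the drafts of all simple pieces that have the same depot $g(v_W)$, by taking the unions of their sets $X$, $\Theta$ and $U$. By Lemma 12(iii), at most $3J$ drafts are merged into one. Every defect of a merged draft is a defect of one of its constituents, and $\tau$ does not increase. We may therefore bound the cost of the defects before merging.

**Lemma 15** *The drafts have the following properties.*

*(i) There are at most $3n$ drafts, each with $|X|+|U|+h/S=O_\Lambda(J^3)$. Every unfrozen chain is applied in exactly one draft. Every pair $(\theta,v)$ is a defect of at most two drafts.*

*(ii) The sum of $S\tau(v)$ over all defects of all drafts has expectation $O(M/\Lambda+M/J)$.*

*(iii) The sum of $f(U)$ over all drafts has expectation $O_\Lambda(M/J)$.*

**PROOF.** Before merging, defects arise in exactly three ways.

1. A short chain whose ends lie in different pieces gives a defect at the end that does not own it. This defect occurs in the drafts of both pieces.
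2. A long chain gives a defect at each end. Each occurs in the draft of the chain's group and in the draft of that end's piece.
3. A frozen chain gives a defect at each end that is an unpinned node. It occurs in the draft of that node's piece.

(i) There are at most $2n/S\le n$ pieces and at most $n$ groups. The draft of a piece $W$ has at most $4S|W|$ defects, and $|U_1|\le2J|W|$ by the definition of $\sigma$. The draft of a group has at most $2JS$ defects. The claims follow from Lemma 14 and the list above.

(ii) In case 1, let $w$ be the owner and $v$ the other end. Then $v\in N(W)$ for both pieces $W$ involved, and $\sigma(w)\le\sigma(v)+\ell(\theta)$. By (13), both drafts have $\tau(v)=O(\sigma(v)+\ell(\theta)/\Lambda)$. Lemma 14 shows that the expected contribution of the chain is $O(S\ell(\theta)/\Lambda)$.

In case 2, both ends have $\sigma<\ell(\theta)/\Lambda$. By (12) and (13), the contribution is again $O(S\ell(\theta)/\Lambda)$. By Lemma 10, the first two cases contribute $O(M/\Lambda)$ in total.

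In case 3, let $u\in R_\gamma$ be the first point of the chain. If $\|z_v-z_\gamma\|<\sigma(v)/2$, then $\gamma\in U_1$. Otherwise (13) applies with $w=v$. Either way $\tau(v)=O(\|z_v-z_\gamma\|)$. By Lemma 10(ii),

$$S\tau(v)=O\bigl(S\|u-z_\gamma\|+m(\theta_u)\bigr).$$

The total is $O(f(\Gamma))=O(M/J)$.

(iii) We divide the uses of depots into four classes, and show that each class has expected total price $O_\Lambda(f(\Gamma))$.

(a) *The sets $U_1$.* If $\|z_\gamma-z_v\|<\sigma(v)/2$, then (9) gives $\frac23\sigma(\gamma)<\sigma(v)<2\sigma(\gamma)$. For fixed $\gamma$, such nodes $v$ lie in $O(1)$ bands and within distance $\sigma(\gamma)$ of $\gamma$. So they lie in $O(1)$ pieces.

(b) *The sets $U_0$ of simple pieces.* After merging, each depot is used in this way at most once.

(c) *Full groups.* By (12), the price $f(U)$ of a full group is at most the average of $f(g(v))+f(g(w))$ over its $JS$ chains, where $v$ and $w$ are the ends. Each node is an end of fewer than $2S$ chains. The total is therefore at most

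$$\frac{2S}{JS}\sum_vf(g(v))\le6f(\Gamma).$$

(d) *The sets $U$ of the smaller groups, and the sets $U_0$ of pieces that are not simple.* Each of these sets comes with a level $i$. It contains at least two depots, each the cheapest in its $i$-cube. Its diameter is at most $\Lambda_12^i$, for some $\Lambda_1=O_\Lambda(1)$.

Call a pair $(\gamma,i)$ **exposed** if $\gamma$ is the cheapest depot in its $i$-cube, while a cheaper depot lies within distance $\Lambda_12^i$ of it. In each of our sets, every depot except the cheapest is exposed at level $i$. The price of the set is thus at most twice the price of its exposed depots.

A given pair $(\gamma,i)$ occurs in $O_\Lambda(1)$ of these sets. For a bundle, the other depot is determined by one of $O_\Lambda(1)$ nearby $i$-cubes. For a piece, $i$ determines the scale $s$ within a factor of 2, and the piece lies within distance $O(\Lambda s)$ of $\gamma$.

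It remains to count the levels at which $\gamma$ is exposed. The cheapest depot of all is never exposed. For any other $\gamma$, let $r>0$ be the distance to a nearest cheaper depot. Exposure at level $i$ requires $2^i\ge r/\Lambda_1$. It also requires the grid of level $i$ to separate these two depots, which has probability $O(r/2^i)$. The expected number of exposed levels is therefore at most

$$\sum_{i:\,2^i\ge r/\Lambda_1}O(r/2^i)=O_\Lambda(1).$$

Since $f(\Gamma)=O(M/J)$, this proves (iii). ∎

### 4.3 Proof of Theorem 8

Apply Lemma 13 to every draft. By Lemma 15(i) we obtain at most $3n$ $K$-moves, with $K=O_\Lambda(J^3)$.

Every unfrozen chain is applied exactly once, and $-\Delta(\theta)\le m(\theta)$. By Lemma 10 and (10), the terms $\Delta(\theta)$ add up to at most

$$\Phi(\mathcal Q)-\Phi(\mathcal P)+\varepsilon M/5+O(M/J).$$

Over all drafts, a chain occurs in at most four defects and a node in at most $4S$ defects. The terms containing $\eta$ therefore add up to at most $3\eta(8M+4M)=36\eta M\le\varepsilon M/5$.

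Lemma 15(ii) and (iii) bound the expectation of the remaining terms. Hence some outcome of the random choices satisfies

$$\sum_i\bigl(F_i-\Phi(\mathcal P)\bigr)\le\Phi(\mathcal Q)-\Phi(\mathcal P)+\frac{2\varepsilon M}5+O\!\left(\frac M\Lambda\right)+O_\Lambda\!\left(\frac MJ\right).$$

Choose $\Lambda$, and then $J$, large enough for the constructions above and so that each of the last two terms is at most $\varepsilon M/5$. Both choices depend only on $d$ and $\varepsilon$, and so does $K$. This proves (4). ∎

The random choices occur only in the analysis, and Algorithm 1 is deterministic.

## 5 Conclusions, Other Applications and Future Work

We have shown that Euclidean CPPMIN in fixed dimension can be approximated to any fixed accuracy in polynomial time, whatever the minimum size. The heuristic in [12] improves a solution by exchanging vertices and moving surplus vertices. Algorithm 1 carries out such changes all at once by a flow, and also replaces a bounded number of clusters. Theorem 8 shows that this neighborhood is large enough to make every local optimum nearly optimal.

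Apart from the values of constants, the Euclidean norm on $\mathbb R^d$ is used only through Theorem 2. That theorem also holds for the $\ell_p$ norms with $1\le p\le2$ [15]. So Theorem 1 holds for these norms in fixed dimension, and in particular for rectilinear distances.

The proof does not cover general metrics or the independent random weights also tested in [12]. Nor does it cover a prescribed number of clusters or exactly equal cluster sizes, because the repair in Lemma 13 changes both the number and the sizes of the clusters. It would be interesting to handle these constraints, and to find a scheme for CPPMIN in which the degree of the polynomial does not depend on $\varepsilon$.
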